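# Block bootstrap calibration of self-normalized confidence intervals for quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**: Shao (2010) left open whether the block bootstrap reduces the error in rejection probability of a self-normalized statistic. We study this question for his leading example, a marginal quantile. The series is geometrically $\beta$-mixing with smooth densities and moments of all orders, and the block length lies between $n^{\gamma}$ and $n^{1/2-\gamma}$ for some $\gamma>0$. For the bootstrap scheme that he considered, the answer is negative. It estimates the distribution function of the statistic with root mean squared error of exact order $n^{-1/4}$, whereas the limiting distribution errs by $O(n^{-1/2})$. Its coverage error has exact order $n^{-1/2}$ at all confidence levels outside a discrete set. If the same bootstrap is applied to the ranks of the data, the coverage error at each level becomes $O(n^{-1/2-\eta})$ for some $\eta>0$. This is a strict improvement on the tabulated critical value at every level from 95% upwards, and it needs no density estimate.

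## 1 Introduction

A self-normalized confidence interval can be calibrated by its limiting distribution or by resampling. For example, let $\theta$ be the $p$-th marginal quantile of a stationary series $(X_t)$, $0<p<1$. Let $\hat\theta_t$ be the $k_t$-th smallest of $X_1,\dots,X_t$, where $k_t=\lceil tp\rceil$, and put
$$W_n=n^{-2}\sum_{t=1}^n t^2(\hat\theta_t-\hat\theta_n)^2,\qquad T_n=\sqrt n\,|\hat\theta_n-\theta|/\sqrt{W_n}.$$
The interval of Shao (2010) is $\hat\theta_n\pm c\sqrt{W_n/n}$, where $c^2$ is taken from the table of Lobato (2001). At the 95% level, $c^2\approx45.4$. In his simulations, including those for the median, Shao found that a moving block bootstrap quantile in place of $c$ could give better coverage. He posed a theoretical proof of such an improvement as an open problem.

The published higher order theory concerns the mean. In the Gaussian location model the limiting distribution has error $O(n^{-1})$ (Jansson 2004; Sun, Phillips and Jin 2008), which a Gaussian dependent bootstrap reduces to $o_p(n^{-1})$ for smooth kernels (Zhang and Shao 2013). Gonçalves and Vogelsang (2011) proved first order validity of the block bootstrap under fixed-$b$ asymptotics.

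Quantiles are known to be harder. For independent data, the bootstrap law of an unnormalized quantile converges at a rate of about $n^{-1/4}$ (Singh 1981). Coverage errors of order $n^{-1/2}$ are common (Falk and Kaufmann 1991; Hall and Martin 1991), and kernel smoothing is a standard remedy (Ho and Lee 2005). Under dependence, Kuffner, Lee and Young (2021) studied block bootstrap rates for the unnormalized quantile. Li, Lei and Wu (2026) obtained coverage error $O(n^{-1/2})$ for a score interval under finite memory, without smoothness conditions. None of these results gives the accuracy of a bootstrap for a statistic normalized by recursive quantiles.

In this paper we expand the coverage of the bootstrap-calibrated interval. The bootstrap does reproduce the $n^{-1/2}$ term in the law of $T_n$. However, it also treats the random spacings of the observations near $\theta$ as features of the population, and this creates a new coverage error of the same order. Resampling ranks retains the first effect and removes the second.

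The following notation is used. We write $Y\prec a_n$, or $Y=O_\prec(a_n)$, if $\|Y\|_{L^q}=O(n^{\delta}a_n)$ for all $q\ge1$ and $\delta>0$, uniformly in any indices. Such bounds are preserved by products and by maxima over polynomially many indices. An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. The standard normal density is $\phi$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R)$. The constant $C$ is generic.

Section 2 gives the lower bounds, Section 3 treats the bootstrap of ranks and Section 4 concludes. The two supporting propositions are proved in the appendix.

## 2 Methodology

A resample is formed by drawing $\lceil n/l\rceil$ blocks independently and uniformly from the $n-l+1$ blocks of length $l$, and keeping the first $n$ terms. Let $T_n^*=\sqrt n|\hat\theta_n^*-\hat\theta_n|/\sqrt{W_n^*}$, taken as infinite if $W_n^*=0$. Define
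$$\Pi^*(c)=P^*(T_n^*\le c),\qquad c_\alpha^*=\inf\{c:\Pi^*(c)\ge1-\alpha\},$$
where $P^*$ and $E^*$ are conditional on the data. This is scheme (3) in Section 4.3 of Shao (2010), without Monte Carlo error.

**Assumption 2.1.** There are a process $(\Xi_t)$ and an integer $m\ge0$ with the following properties.

1. $(X_t,\Xi_t)$ is stationary and $\beta$-mixing at a geometric rate.
2. Given $\Xi_i$, $(\Xi_j)_{|j-i|>m}$ and $(X_j)_{j\ne i}$, the variable $X_i$ has a density $g(\cdot\mid\Xi_i)$.
3. On some interval $[\theta-2\rho,\theta+2\rho]$, this density is positive and continuously differentiable, and the marginal density $f$ has a Lipschitz derivative.
4. $X_0$ and $\sup_{|x-\theta|\le2\rho}|\partial_x\log g(x\mid\Xi_0)|$ have moments of all orders.

**Assumption 2.2.** The joint density $p_n$ of $(X_1,\dots,X_n)$ is infinitely differentiable in the direction $\mathbf 1=(1,\dots,1)$, and $\int|\partial_{\mathbf 1}^kp_n|\le C_kn^{k/2}$ for every $k$.

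**Assumption 2.3.** The block length is nonrandom and $n^\gamma\le l\le n^{1/2-\gamma}$ for some $\gamma>0$. If $\Xi_t$ is constant, so that the data are independent, the lower bound may be replaced by $l\ge1$.

**Remark 2.1.** Assumptions 2.1 and 2.2 hold for $X_t=\Xi_t+e_t$, where $(\Xi_t)$ is stationary and geometrically $\beta$-mixing with all moments, and $(e_t)$ is an independent sequence of iid normal or logistic variables. To check Assumption 2.2, condition on $(\Xi_t)$. The first derivative of the log-likelihood is then a centred independent sum, of order $n^{1/2}$ in every $L^q$, and the higher derivatives are $O(n)$.

This class contains every Gaussian ARMA process with a positive spectral density, since a small white noise can be split off (see Pham and Tran 1985 for the mixing). Causal AR($m$) processes with normal or logistic innovations also qualify. For them, take $\Xi_i$ to be the $2m$ neighbours of $X_i$, and condition on the initial values in Assumption 2.2.

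Let $\xi_i=p-\mathbf 1(X_i\le\theta)$ and
$$\sigma^2=\sum_k\operatorname{cov}(\xi_0,\xi_k),\qquad \varepsilon=1/(\sigma\sqrt n).$$
Assumption 2.1 implies $\sigma>0$; see (8) below.

The coefficients in our expansions are functionals of a Brownian bridge $b(r)=B(r)-rB(1)$. Put
$$V=\int_0^1b^2,\quad \nu=\sqrt V,\quad q=c\nu,\quad G_c(v)=P(|B(1)|\le c\sqrt v),\quad \Pi(c)=EG_c(V).$$
Thus $\Pi$ is the limiting distribution function of $T_n$. Let $c_\alpha=\Pi^{-1}(1-\alpha)$. With $e_z(x)=\mathbf 1(0<z\le x)-\mathbf 1(x<z\le0)$, define
$$\psi(z)=\int_0^1r\,b(r)\,e_z\{b(r)/r\}\,dr,\qquad I_1=\int_0^1r|b(r)|\,dr,$$
$$I_2=\int_0^1\!\!\int_0^1b(r)b(s)\Big\{s|b(r)|+r|b(s)|-\frac{|s\,b(r)-r\,b(s)|}{r\vee s}\Big\}\,dr\,ds.$$
Note that $0\le\psi\le I_1$, that $\int\psi=V$, and that $V$ has all positive and negative moments. Finally let
$$\kappa(c)=-E\{G_c'(V)I_1+G_c''(V)I_2\},$$
$$\kappa_1(c)=E\,\phi(q)\Big[q^2-1+\frac c\nu\Big\{\psi(q)+\psi(-q)-q\int_{-q}^q\psi-I_1\Big\}+\frac{c(1+q^2)}{\nu^3}\|\psi\|^2\Big],$$
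$$a_c(z)=E\,\phi(q)\Big[\frac c\nu\{\psi(z-q)+\psi(z+q)\}-\mathbf 1(|z|<q)\Big],\qquad \tilde a_c(z)=E\,\frac{2c}\nu\phi(q)\psi(z),$$
$$\kappa^*(c)=\kappa_1(c)+\langle a_c,\partial_ca_c-\partial_c\tilde a_c\rangle/\Pi'(c).$$
These functions do not depend on $p$, on $l$ or on the law of the series.

The first proposition replaces the indicator of $\{T_n\le c\}$ and the bootstrap error by smooth functions of $c$.

**Proposition 2.1.** Let Assumptions 2.1–2.3 hold, and let $\mathcal C\subset(0,\infty)$ be a compact interval. There are $\eta\in(0,1/20)$ and smooth data-dependent functions $H$ and $U$ on $\mathcal C$ with the following properties.

(a) $\sup_{\mathcal C}|\Pi^*-\Pi-U|\prec n^{-1/2-\eta}$. For $k\le3$, $\sup_{\mathcal C}|H^{(k)}|\prec n^{\eta/10}$ and $\sup_{\mathcal C}|U^{(k)}|\prec n^{-1/4+\eta/10}$.

(b) If $\hat c\in\mathcal C$ is a location invariant statistic, then $P(T_n\le\hat c)=EH(\hat c)+O(n^{-1/2-\eta})$.

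(c) The following relations hold up to $O(n^{-1/2-\eta})$, also after up to two differentiations in each of $c_0,c_1,c_2$:
$$EH(c_0)=\Pi(c_0)-\varepsilon\kappa(c_0),$$
$$EH(c_0)U(c_1)=\varepsilon\big[\langle\tilde a_{c_0},a_{c_1}\rangle-\Pi(c_0)\{\kappa(c_1)+\kappa_1(c_1)\}\big],$$
$$EU(c_1)U(c_2)=\varepsilon\langle a_{c_1},a_{c_2}\rangle,\qquad EH(c_0)U(c_1)U(c_2)=\varepsilon\Pi(c_0)\langle a_{c_1},a_{c_2}\rangle.$$

(d) If the bootstrap is applied to the ranks of the data, then (a)–(c) hold with $\kappa_1$ and $a_c$ replaced by zero.

**Proposition 2.2.**

(i) The functions $\Pi,\kappa,\kappa_1,\kappa^*$ and the $L^2$-valued functions $a_c,\tilde a_c$ are real analytic in $c>0$.

(ii) $a_c\ne0$ for every $c>0$.

(iii) $\inf_c\kappa^*(c)\le-(8\pi)^{-1/2}$.

(iv) $\kappa(c)>0$ for $c\ge6.7$, and hence at all levels from 95% upwards.

**Theorem 2.1.** Under Assumptions 2.1–2.3 there is $\eta>0$ such that, for each $c>0$ and $\alpha\in(0,1)$,
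$$P(T_n\le c)=\Pi(c)-\frac{\kappa(c)}{\sigma\sqrt n}+O(n^{-1/2-\eta}),\tag{1}$$
$$E\{\Pi^*(c)-P(T_n\le c)\}^2=\frac{\|a_c\|^2}{\sigma\sqrt n}+O(n^{-1/2-\eta}),\tag{2}$$
$$P(T_n\le c_\alpha^*)=1-\alpha+\frac{\kappa^*(c_\alpha)}{\sigma\sqrt n}+O(n^{-1/2-\eta}).\tag{3}$$
The coefficient in (2) is positive for every $c$. The coefficient in (3) vanishes for at most finitely many $\alpha$ in any compact subinterval of $(0,1)$. Moreover,
$$\liminf_{n\to\infty}\ \sigma\sqrt n\sup_{0<\alpha<1}|P(T_n\le c_\alpha^*)-(1-\alpha)|\ge(8\pi)^{-1/2}.$$

*Proof of Theorem 2.1:* Parts (b) and (c) of Proposition 2.1 give (1). Then (a) and (c) give (2).

For (3), evaluate all functions at $c=c_\alpha$. Since $\Pi'>0$, inverting (a) gives, on an overwhelming event,
$$c_\alpha^*-c=-\frac U{\Pi'}+\frac{UU'}{\Pi'^2}-\frac{\Pi''U^2}{2\Pi'^3}+O_\prec(n^{-1/2-\eta}).$$
The statistic $c_\alpha^*$ is location invariant. By (b) and Taylor's formula, the coverage is
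$$EH+EH'(c_\alpha^*-c)+\tfrac12EH''(c_\alpha^*-c)^2+O(n^{-1/2-\eta/2}),$$
where $c_\alpha^*$ has been truncated to $\mathcal C$. By (c), the three expectations are, with the same error,
$$1-\alpha-\varepsilon\kappa,\qquad \varepsilon\Big\{\kappa+\kappa_1+\frac{\langle a_c,\partial_ca_c-\partial_c\tilde a_c\rangle}{\Pi'}-\frac{\Pi''\|a_c\|^2}{2\Pi'^2}\Big\},\qquad \varepsilon\frac{\Pi''\|a_c\|^2}{2\Pi'^2}.\tag{4}$$
Their sum gives (3), after renaming $\eta$. The remaining assertions follow from Proposition 2.2. ◇

**Remark 2.2.** The theorem applies to the median of iid normal data with any block length from $1$ to $n^{1/2-\gamma}$. The failure is therefore not due to serial dependence. It concerns the order of the error and does not exclude the gains that Shao (2010) observed at $n=50$.

## 3 Theoretical extensions

In (4) the two terms in $\kappa$ cancel. What remains comes from the irregular spacings of the data, which suggests resampling equally spaced values.

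Replace $X_1,\dots,X_n$ by their ranks, kept in time order. Compute the bootstrap critical value of Section 2 from this series, whose sample quantile is $k_n$, and call it $c_\alpha^\dagger$. The proposed interval is
$$\hat\theta_n\pm c_\alpha^\dagger\sqrt{W_n/n},$$
where $\hat\theta_n$ and $W_n$ are computed from the original data.

**Theorem 3.1.** Under Assumptions 2.1–2.3 there is $\eta>0$ such that, for each $\alpha\in(0,1)$,
$$P(T_n\le c_\alpha^\dagger)=1-\alpha+O(n^{-1/2-\eta}).$$
For every $\alpha\le0.05$, this error is of strictly smaller order than that of the tabulated critical value $c_\alpha$.

*Proof of Theorem 3.1:* Ranks are location invariant. By Proposition 2.1(d), the derivation of (4) applies with $\kappa_1=0$ and $a_c=0$, and the three terms sum to $1-\alpha$. The comparison follows from (1) and Proposition 2.2(iv). ◇

**Remark 3.1.** Nonrandom finite sample critical values cannot achieve this. Expansion (1) is locally uniform in $c$ and its second term depends on $\sigma$. So if $\kappa(c_\alpha)\neq0$, no sequence $c_n$ has error $o(n^{-1/2})$ for two series with different values of $\sigma$.

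## 4 Conclusions

For quantiles, and under our assumptions, the answer to Shao's question depends on what is resampled. Blocks of observations leave a coverage error of order $n^{-1/2}$, whereas blocks of ranks remove it.

The results have some limits. We have not located the isolated zeros of $\kappa^*$, so we have not excluded that a particular level, such as 95%, is exceptional in (3). The lower bound (2) has no exceptions. The exponent $\eta$ from our proof is small and presumably not sharp. Longer or data-dependent blocks, and the finite sample performance of the rank scheme, remain to be studied.

## 5 Appendix

We take $\theta=0$ and write $f=f(0)$ and $f'=f'(0)$. The marginal distribution function is $F$. Sequences indexed by $t$ are regarded as step functions of $r=t/n$.

### 5.1 Two standard tools

Let the weights $u_i\prec1$ be independent of $(X_t,\Xi_t)$, with $\sum|u_i|\prec t$. If $\varphi_i=\varphi(X_i,\Xi_i)\prec1$ is centred and has variance $O_\prec(v)$, then
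$$\sum_iu_i\varphi_i\prec1+(tv)^{1/2}.\tag{5}$$
To see this, split the indices into residue classes modulo $\lceil\log^2n\rceil$. By $\beta$-mixing, each class equals an independent sequence on an overwhelming event (Berbee 1979). Then apply Rosenthal's inequality with a large exponent. A grid of mesh $1/n$ makes (5) uniform over indicators of intervals and over the functions $\lambda_i^\pm(y)$ used below.

A functional $\Phi$ of a path $z$ has *size* $S$ if $\Phi$ and its first eight derivatives are bounded by $S(1+\|z\|_\infty)^C$. Here the $k$-th derivative is a signed measure on $[0,1]^k$, with the total variation norm. The next lemma is an instance of Slepian–Stein interpolation; compare Röllin (2013).

**Lemma 5.1.** Let $Y=\sum_{k=1}^Ky_k$, $K\le n$, where the $y_k$ are centred vector-valued step functions with $\|y_k\|_\infty\prec K^{-1/2}$. Suppose that each run of consecutive summands is independent of the summands not adjacent to it, up to a total variation error $O(n^{-D})$ for all $D$. Suppose also that $\operatorname{cov}\{Y(r),Y(s)\}=(r\wedge s)\Sigma+O(\Delta)$ uniformly, with $\Sigma\prec 1$. If $\Phi$ has size $S$, then
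$$E\Phi(Y)-E\Phi(\Sigma^{1/2}B)\prec S(K^{-1/2}+\Delta).$$
If $\Phi$ is even, $K^{-1/2}$ may be replaced by $K^{-1}$.

*Proof of Lemma 5.1:* Let $Y'$ be an independent Gaussian process with the covariance of $Y$, and put $Y_s=sY+(1-s^2)^{1/2}Y'$. Then
$$\frac d{ds}E\Phi(Y_s)=\sum_kE\,D\Phi(Y_s)[y_k]-s\sum_{k,k'}E\,D^2\Phi(Y_s)[E(y_k\otimes y_{k'})].$$
Fix $k$, and let $Y^{(i)}$ be $Y_s$ with the $y_{k'}$, $|k'-k|\le i$, deleted. Up to a negligible error it is independent of $\{y_{k'}:|k'-k|<i\}$.

Subtract $E\,D\Phi(Y^{(1)})[y_k]$, which is negligible. Expand about $Y^{(2)}$, factorize the second order term, and expand back to $Y_s$. The terms in $D^2\Phi$ cancel. In the terms in $D^3\Phi$, move to $Y^{(3)}$, factorize and move back. What remains is $O_\prec(S/K)$ plus $O(K)$ terms of the form
$$E\,D^3\Phi(Y_s)[E(y_k\otimes y_{k'}\otimes y_{k''})]$$
with bounded coefficients. Hence $E\Phi(Y_s)-E\Phi(Y')\prec SK^{-1/2}$, and this uses only four derivatives.

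If $\Phi$ is even, each displayed term is the mean of an odd functional of size $O_\prec(SK^{-3/2})$. It vanishes at $s=0$, so it is $O_\prec(SK^{-2})$ by the bound just proved. Finally, Gaussian interpolation between $Y'$ and $\Sigma^{1/2}B$ costs $O_\prec(S\Delta)$. ◇

For normalized partial sums of the data, we group the terms in blocks of length $\lceil\log^2n\rceil$. Then $K^{-1}+\Delta\prec n^{-1}$.

The bounds in the lemma are polynomial in finitely many moments, so it also applies conditionally on the data. Let $Y^*$ be the normalized partial sum process of the resampled $\varphi_i-\bar\varphi$, with the blocks as summands. Its conditional mean $m^*$ comes from the ends of the sample, and (5) gives $\|m^*\|_\infty\prec(l/n)^{1/2}$. Its conditional covariance is $(r\wedge s)\hat\Sigma+O_\prec(l/n)$, where $l\hat\Sigma$ is the covariance of a resampled block sum.

The proof of (5), with spacing $l+\lceil\log^2n\rceil$, gives $\hat\Sigma-\Sigma\prec(l/n)^{1/2}+1/l$. Here $\Sigma$ is the long-run covariance, and the term $1/l$ is absent for independent data.

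For even $\Phi$, the functional $D\Phi(\cdot)[m^*]$ is odd and has size $O_\prec\{S(l/n)^{1/2}\}$. The two parts of the lemma therefore give
$$E^*\Phi(Y^*)=E_B\Phi(\hat\Sigma^{1/2}B)+O_\prec(Sl/n).\tag{6}$$

### 5.2 A joint stochastic expansion

We treat the data ($j=0$) and two conditionally independent resamples ($j=1,2$) together. For an index $A=(j,t)$, let $w_i$ be the number of occurrences of $X_i$ among the first $t$ terms of sample $j$. The weights are independent of the data, $w_i\prec1$ and $\sum w_i=t$. Put
$$N_A(x)=\sum_iw_i\mathbf 1(X_i\le x),\qquad Q=Q_A=\min\{x:N_A(x)\ge k_t\}.$$
Write $\circ=(0,n)$. Let $\iota=1$ if $j\ge1$ and ranks are resampled, and $\iota=0$ otherwise. With $v_i=w_i-\iota r$, define
$$z_A=\begin{cases}\varepsilon ftQ,&\iota=0,\\ \varepsilon r\{N_\circ(Q)-k_n\},&\iota=1,\end{cases}\qquad x_A=\frac\varepsilon r\sum_iw_i\xi_i,\qquad\zeta_A=\varepsilon\sum_iv_i\xi_i.$$

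Consider the paths $z_0(r)=z_{(0,t)}$ and $z_j(r)=z_{(j,t)}-(1-\iota)rz_\circ$, $j=1,2$. The self-normalized statistic of sample $j$ is $|z_j(1)|/\mathsf v(z_j)^{1/2}$, where
$$\mathsf v(z)=n^{-1}\sum_t\{z(t/n)-(t/n)z(1)\}^2.$$
Inside smooth functionals we identify this sum with the corresponding integral, from which it differs by $O_\prec(1/n)$.

The main device is the counting process martingale of survival analysis (Andersen et al. 1993), run outwards from $\theta$. For $0\le y\le\rho$, let
$$\lambda_i^\pm(y)=\mathbf 1(\pm X_i>y)\frac{g(\pm y\mid\Xi_i)}{P(\pm X_i>y\mid\Xi_i)},\qquad M_i^\pm(y)=\mathbf 1(0<\pm X_i\le y)-\int_0^y\lambda_i^\pm.$$
If $|\partial_x\log g|\le L$ on $[-2\rho,2\rho]$, the fraction is at most $L+1/\rho$. So it and its derivative have envelopes with all moments. Also $E\lambda_i^\pm(y)=f(\pm y)$. With $Q^\pm$ the positive and negative parts of $Q$, put
$$M_i(Q)=M_i^+(Q^+\wedge\rho)-M_i^-(Q^-\wedge\rho),\qquad R_A=\sum_iv_iM_i(Q),$$
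$$J_A^\pm=\frac\sigma{f\sqrt n}\sum_iv_i\{\lambda_i^\pm(0)-f\}.$$
Let $d_A=N_A(Q)-tp$ if $Q>0$, and $d_A=N_A(Q-)-tp$ if $Q<0$.

**Lemma 5.2.** We have
$$z_A=\zeta_A-\varepsilon R_A+\varepsilon D_A+O_\prec(\varepsilon t^{-1/4}),\tag{7}$$
where $R_A\prec t^{1/4}$, $D_A\prec1$ and
$$D_A=d_A+\iota r\{\mathbf 1(Q<0)-k_n+np\}-(1-\iota)\frac{rf'\sigma^2x_A^2}{2f^2}-\frac{x_A(J_A^++J_A^-)+|x_A|(J_A^+-J_A^-)}2.$$
In particular, $z_A-\zeta_A\prec n^{-1/4}$.

*Proof of Lemma 5.2:* Since $X_i\prec1$, it suffices to consider $t\ge n^\delta$ for arbitrary $\delta>0$. By (5), $Q\prec t^{-1/2}$, so the truncation at $\rho$ is inactive on an overwhelming event. For $u_i=w_i$ or $u_i=r$, let
$$C(u)=\sum_iu_i\{\mathbf 1(0<X_i\le Q)-\mathbf 1(Q\le X_i<0)\}.$$
The variance of $\lambda_i^\pm(y)-\lambda_i^\pm(0)$ is $O(y)$. Hence (5) gives
$$C(u)=\sum_iu_iM_i(Q)+tfQ+\tfrac12tf'Q^2+\sum_\pm\pm Q^\pm\sum_iu_i\{\lambda_i^\pm(0)-f\}+O_\prec(t^{-1/4}).$$
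It also gives $C(u)=tfQ+O_\prec(t^{1/4})$, so that $R_A\prec t^{1/4}$. By direct counting,
$$C(w)=\sum_iw_i\xi_i+d_A,\qquad C(r)=r\Big\{N_\circ(Q)-\mathbf 1(Q<0)-np+\sum_{i\le n}\xi_i\Big\}.$$
Thus $Q=\sigma x_A/(f\sqrt n)+O_\prec(t^{-3/4})$, which we substitute in the second order terms. The formulae for $C(w)$ give (7) when $\iota=0$, and those for $C(w)-C(r)$ give it when $\iota=1$. ◇

By Assumption 2.1, $\lambda_i^+(0)-\lambda_i^-(0)$ has mean zero given the other observations. Therefore
$$\operatorname{cov}\{\lambda_i^+(0)-\lambda_i^-(0),\xi_k\}=f\,\mathbf 1(i=k).\tag{8}$$
The Cauchy–Schwarz inequality for long-run covariances now shows that $\sigma>0$.

Let $B_0,B_1,B_2$ be independent Brownian motions and $u_j(r)=B_j(r)/r$. In the Gaussian limit,
$$x_{(0,r)}=u_0(r),\qquad x_{(j,r)}=u_0(1)+u_j(r)\quad(j\ge1),\qquad\zeta_A=r\{x_A-\iota u_0(1)\}.$$
Let $\Gamma$ be the covariance function of this limiting $\zeta$. If $v_i'$ are the weights for an index $A'=(j',t')$, then
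$$n^{-1}\sum_iv_iv_i'=\Gamma_{AA'}+O_\prec\{(l/n)^{1/2}\}.\tag{9}$$
Indeed, the mean of $n^{-1}\sum w_iw_i'$ is $(r\wedge r')\mathbf 1(j=j')+rr'\mathbf 1(j+j'>0)+O(l/n)$. Redrawing one block changes this sum by $O_\prec(l/n)$, so Burkholder's inequality bounds its fluctuation.

Write
$$\mu(x,x')=\tfrac12(|x|+|x'|-|x-x'|)=\int e_z(x)e_z(x')\,dz.$$
Fix $\eta_0\in(0,1/100)$, small in terms of $\gamma$.

**Lemma 5.3.** Let $G\prec1$ be a function of the weights and the signs of the data.

(i) $E(GR_A)=0$.

(ii) If $r,r'\ge n^{-\eta_0}$, then $E[G\{\varepsilon R_AR_{A'}-\Gamma_{AA'}\mu(x_A,x_{A'})\}]\prec n^{-\eta_0}$.

(iii) Suppose that $r\ge n^{-\eta_0}$ and that changing at most $n^{1/4}$ signs changes $G$ by $O_\prec(n^{-1/4})$. Then $E\{G(d_A-\bar d_A)\}\prec n^{-\eta_0}$, where
$$\bar d_A=k_t-tp-\tfrac12+\tfrac12\{1+r\mathbf 1(j\ge1)\}\operatorname{sgn}Q.$$

*Proof of Lemma 5.3:* (i) Fix $i$. Start a filtration with the weights, $\Xi_i$, the other observations and the sign of $X_i$. At time $y$, reveal whether $|X_i|\le y$. The $M_i^\pm$ are martingales, and every $Q_A^\pm\wedge\rho$ is a stopping time. Since $G$ is known at time zero, optional stopping proves (i).

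(ii) In the same filtration, $E\{GM_i(Q_A)M_i(Q_{A'})\}$ is the mean of $G$ times the indicator that $X_i$ lies between $0$ and both quantiles. Multiply by $\varepsilon v_iv_i'$ and sum over $i$. By (5), (9) and the approximation of $Q$ above, this gives the stated main term.

If $|i-k|>m$, then $X_i$ and $X_k$ are independent given $\Xi_i$, $\Xi_k$ and the other observations. Their martingales are orthogonal in the joint filtration, so the cross term vanishes. If $0<|i-k|\le m$, use $P(|X_i|\vee|X_k|\le h)\prec h^2$ with $h=n^{\delta+(\eta_0-1)/2}$ and $\delta$ arbitrary. These $O(n)$ terms contribute $O_\prec(\varepsilon n^{\eta_0})$ in total.

(iii) For $j=0$ we have $d_A=\bar d_A$. For $j\ge1$ we must average the overshoot caused by repeated observations. Let $Q(k)=\min\{x:N_A(x)\ge k\}$, let $h=n^\delta t^{-1/2}$, and put
$$O(k)=\mathbf 1\{0<Q(k)\le h\}\,[N_A\{Q(k)\}-k-r/2].$$
We bound $E\{GO(k_t)\}$. The case $Q<0$ is symmetric.

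The number of indices with $w_i=1$ has mean at least $t/C$ and fluctuation $O_\prec(\sqrt{nl})$. On an overwhelming event we can therefore choose, from the weights, a set $I$ of $\lfloor n^{1/4}\rfloor$ such indices at mutual distances above $m$. Except with probability $O(n^{1/4}h)$, all $X_i$, $i\in I$, lie outside $[-h,h]$.

Condition on this event, the weights, $(X_i)_{i\notin I}$ and $(\Xi_i)_{i\in I}$. Then $N_I=\#\{i\in I:X_i<0\}$ is a sum of independent Bernoulli variables. By (5), its variance exceeds $|I|/C$ on an overwhelming event. Its law is unimodal with atoms $O(n^{-1/8})$, so a shift by $s$ changes it by $O(sn^{-1/8})$ in total variation.

Conditionally, $O(k)$ is a function of $k-N_I$, and $G$ is constant up to $O_\prec(n^{-1/4})$. We may thus replace $O(k_t)$ by its average over $L=\lfloor n^{1/16}\rfloor$ consecutive values of $k$, at a cost $O_\prec(n^{-1/16})$.

An observation of weight $w$ equals $Q(k)$ for $w$ consecutive values of $k$, and its overshoots sum to $w(w-1)/2$. Up to $O_\prec(1/L)$, the average is therefore $(2L)^{-1}\sum w_i(w_i-1-r)$, summed over the observations in an interval of total weight at most $L$. By (5), that interval has $F$-measure $O_\prec(L/t)$. By (9), the unrestricted sum is $O_\prec(\sqrt{nl})$. A final use of (5) shows that the average is $O_\prec\{L^{-1/2}+(l/n)^{1/2}/r\}$. ◇

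### 5.3 Proof of Proposition 2.1

Both bootstrap schemes are treated at once. Let $\tau=n^{-\delta}$, where $\delta>0$ is chosen last. Let $\mathcal K$ be a smooth kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil2/\delta\rceil$. Let $0\le\chi\le1$ be a smooth cutoff, equal to one on $[2\tau,1/\tau]$ and zero outside $[\tau,2/\tau]$. Define
$$\Psi_c(z)=\chi\{\mathsf v(z)\}\int\mathbf 1\{|z(1)|\le(c+\tau u)\mathsf v(z)^{1/2}\}\,\mathcal K(u)\,du,$$
$$H(c)=\Psi_c(z_0),\qquad U(c)=E^*\Psi_c(z_1)-\Pi(c).$$
The functional $\Psi_c$ and its first four $c$-derivatives are even and have size $O(n^{C\delta})$, where the exponent $C$ is absolute. For $1/2\le s\le2$, the moments of $\mathcal K$ and $V$ give
$$E\,\partial_c^k\Psi_c(sB)=\Pi^{(k)}(c)+O(1/n).\tag{10}$$

Let $Y^*$ be the linear part of $z_1$, and let $\hat s^2$ be its variance parameter in (6). Then $\hat s\in[1/2,2]$ on an overwhelming event. By (6), (7), (10) and a grid in $c$, we get $\sup_{\mathcal C}|U^{(k)}|\prec n^{C\delta-1/4}$ for $k\le3$. Clearly $\sup_{\mathcal C}|H^{(k)}|=O(n^{C\delta})$. Applying (6) to a smooth cutoff also gives
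$$P^*\{\mathsf v(Y^*)\le3n^{-\delta/20}\}\prec n^{C\delta}l/n.\tag{11}$$
The same bound holds for the linear part of $z_0$, by Lemma 5.1. Hence inserting or removing $\chi$ costs $O_\prec(n^{C\delta}l/n)$.

**Step 1: smoothing $T_n$.** Condition on the differences $X_i-X_1$, which determine $\hat c$ and $\mathsf v(z_0)$. By Assumption 2.2, the supremum of each derivative of the conditional distribution function of $z_0(1)$ has bounded expectation. On the support of $\chi$ we have $\tau\mathsf v^{1/2}\le(2\tau)^{1/2}$. So averaging against $\mathcal K$ changes the coverage by $O(1/n)$. This proves (b).

**Step 2: smoothing $T_n^*$.** The bootstrap law is discrete, so another argument is needed. We use a product of cosines, as in symmetrization arguments for quadratic forms (Bentkus and Götze 1996). It is available because each recursive estimate is a symmetric function of its arguments.

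Write $\mathcal Z=z_1(1)$ and $\mathcal V=\mathsf v(z_1)$. We claim that
$$E^*\big|E^*(e^{iu\mathcal V}\mid\mathcal Z)\big|\prec n^{C\delta}l/n\qquad(n^{\delta/2}\le u\le n^{3/5}).\tag{12}$$
Choose a multiple $h$ of $l/n$ with $uh^{3/2}\asymp n^{-\delta/20}$. Then $n^{-2/5-\delta}\le h\le n^{-\delta/3}$ for large $n$. Divide the resample into windows, each made of two segments of length $nh$, and a shorter remainder.

Exchanging the segments of window $k$ preserves the law of the resample. It changes neither $\mathcal Z$ nor any recursive estimate outside that window. Let $\Delta_k$ be the resulting change in $\mathcal V$, which is unaffected by exchanges in other windows. Making the exchanges by independent fair coins bounds the left side of (12) by
$$E^*\prod_k|\cos(u\Delta_k/2)|.$$

Let $b_k$ be the value of $Y^*(r)-rY^*(1)$ at the start of window $k$. Let $h^{1/2}\omega_k$ be the increment of $Y^*$ over the second segment minus that over the first. The $\omega_k\prec1$ are conditionally iid, with $E^*\omega_k^2=2\hat s^2$. An exchange moves each term by $nh$ places, so it changes the integral of $Y^*$ over the window by exactly $h^{3/2}\omega_k$. By (7),
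$$\Delta_k=2h^{3/2}\{b_k\omega_k+O_\prec(h^{1/2}+n^{-1/4}h^{-1/2})\}.$$

Over a run of $h^{-1/2}$ windows, $b_k$ varies by $O_\prec(h^{1/4})$, and the average of $\omega_k^2$ is $2\hat s^2+O_\prec(h^{1/4})$. Hence
$$h\sum_kb_k^2\omega_k^2=\hat s^2\mathsf v(Y^*)+O_\prec(h^{1/4}).$$
Outside the event in (11), and on an overwhelming event, it follows that $\max_k|u\Delta_k|\le1$ and $\sum_k(u\Delta_k)^2\ge n^{\delta/6}$. The product of cosines is then $O(n^{-D})$ for all $D$, which proves (12).

Let $\mathcal G$ be the conditional distribution function of $\mathcal V$ given the data and $\mathcal Z$. Obtain $\tilde{\mathcal G}$ by multiplying its characteristic function by a smooth cutoff that equals one for $|u|\le n^{\delta/2}$ and zero for $|u|\ge2n^{\delta/2}$. Then $|\tilde{\mathcal G}^{(k)}|\le C_kn^{k\delta/2}$, and Esseen's smoothing inequality gives
$$\sup|\mathcal G-\tilde{\mathcal G}|\le C\int_{n^{\delta/2}}^{n^{3/5}}|E^*(e^{iu\mathcal V}\mid\mathcal Z)|\frac{du}u+Cn^{\delta/2-3/5}.$$
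So $\Pi^*(c)$ is uniformly within $O_\prec\{n^{C\delta}(l/n+n^{-3/5})\}$ of $1-E^*\tilde{\mathcal G}(\mathcal Z^2/c^2)$. The latter function has $k$-th derivative $O_\prec(n^{k\delta/2})$, so averaging it against $\mathcal K$ costs $O_\prec(1/n)$. This proves (a).

**Step 3: the joint expansion.** Let $\Phi=\Phi_0(z_0)\Phi_1(z_1)\Phi_2(z_2)$. Each factor is $1$, or $\partial_c^k\Psi_c$, or $\partial_c^k\Psi_c-\Pi^{(k)}(c)$, with $k\le2$. Every expectation in (c) has the form $E\Phi$, by conditional independence of the resamples.

Regard $\Phi$ as a functional of $(z_A)$. Its first two derivatives have densities $O_\prec(n^{C\delta})$ with respect to fixed finite measures, namely $dr+\delta_1$, its products, and Lebesgue measure on the diagonal. By (7), Taylor's formula and Lemma 5.3(i),
$$E\Phi(z)=E\Phi(\zeta)+\varepsilon E\,D\Phi(\zeta)[D_\cdot]+\tfrac12\varepsilon^2E\,D^2\Phi(\zeta)[R,R]+O_\prec(n^{C\delta-3/4}).$$
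By (6), (10) and Lemma 5.1, the first term is $\prod_jE\Phi_j(B)+O_\prec(n^{C\delta}l/n)$. Note that the error in $\hat s$ has dropped out.

In the other two terms, discard the indices with $r<n^{-\eta_0}$ and apply Lemma 5.3(ii) and (iii). We have $\operatorname{sgn}Q=\operatorname{sgn}(\sum w_i\xi_i+k_t-tp-\tfrac12)$. So what remains is a functional of the three partial sum processes of $(\xi_i,\lambda_i^+(0)-f,\lambda_i^-(0)-f)$.

Smooth the absolute values and signs at scale $n^{-\eta_0}$, bounding the error in each sign by a smooth bump function. The resulting functionals have size $n^{C(\delta+\eta_0)}$. Lemma 5.1, applied to the resamples and then to the data, replaces the three processes by their Gaussian limits. For small $\eta_0$, all these operations cost $O_\prec(\varepsilon n^{C\delta-\eta_0})$.

In the Gaussian limit $D\Phi$ is odd under a change of sign of all the processes, so the even terms in $D_A$ contribute nothing. By (8), the conditional mean of $J_A^+-J_A^-$ given $B_0,B_1,B_2$ is $\zeta_A$. The coefficient of $\frac12\operatorname{sgn}x_A$ is $1+r\mathbf 1(j\ge1)-\iota r=\Gamma_{AA}/r$. The coefficient of $\varepsilon$ in $E\Phi(z)$ is therefore
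$$\Lambda=\tfrac12E\!\int\!\Big(\frac{\Gamma_{AA}}r\operatorname{sgn}x_A-|x_A|\zeta_A\Big)D\Phi(dA)+\tfrac12E\!\iint\!\Gamma_{AA'}\,\mu(x_A,x_{A'})\,D^2\Phi(dA,dA').$$
Apply Gaussian integration by parts to the factor $\zeta_A$. Since $\operatorname{cov}(\zeta_A,x_A)=\Gamma_{AA}/r$, the sign terms cancel and
$$\Lambda=-\tfrac14E\iint\Gamma_{AA'}|x_A-x_{A'}|\,D^2\Phi(dA,dA').\tag{13}$$

**Step 4: evaluation.** The limits of $z_0,z_1,z_2$ are $B_0,B_1,B_2$. We express the kernel $-\Gamma_{AA'}|x_A-x_{A'}|$ in these coordinates. For ranks it is block diagonal, with entries
$$-(r\wedge s)|u_j(r)-u_j(s)|.\tag{14}$$
For the original scheme, $B_j(r)=\zeta_{(j,r)}-r\zeta_\circ$ when $j\ge1$, and the following entries are added:
$$2rs\,\mu\{u_j(r),u_{j'}(s)\}\quad\text{in block }(j,j'),\ j,j'\ge1,\tag{15}$$
$$rs\big[2\mu\{u_0(r)-u_0(1),u_j(s)\}-|u_j(s)|\big]\quad\text{in block }(0,j),\ j\ge1,\tag{16}$$
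and symmetrically in block $(j,0)$. The term $|u_j(s)|$ contributes nothing, because $E\,D\Phi_0=0$.

Drop $\chi$, at a cost $O(1/n)$, and write $\Psi_c=\Psi(N,V)$, where $N=B(1)$ is independent of $b$. For a function $h$ of $N$, with $b$ held fixed,
$$\int\Psi_Nh\,dN=h(-q)-h(q),\qquad\int2\Psi_Vh\,dN=\frac c\nu\{h(q)+h(-q)\}.\tag{17}$$
Here the right sides are understood to be averaged over $c+\tau u$ against $\mathcal K$. By Proposition 2.2(i), this averaging changes the final expectations and their $c$-derivatives by $O(1/n)$.

The kernel (14) depends only on $b$ and vanishes at $(1,1)$. Thus there is no term in $\Psi_{NN}$, and the term in $\Psi_{NV}$ vanishes by symmetry in $N$. On the pair $(\delta_r-r\delta_1,\delta_s-s\delta_1)$, the kernel equals the expression in braces in $I_2$, whose diagonal is $2r|b(r)|$. Its contribution to (13) is $E(\Psi_VI_1+\Psi_{VV}I_2)=-\kappa(c)$.

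For (15) and (16), use $\mu=\int e_ze_z\,dz$ and $e_z(N+y)-e_z(N)=e_{z-N}(y)$. A diagonal block of (15) contributes
$$E\Big\{\tfrac12\Psi_{NN}|N|+2\Psi_{NV}\int_{-N}^0\psi+2\Psi_{VV}\|\psi\|^2+\Psi_VI_1\Big\}=-\kappa_1(c),$$
by (17) and integration by parts in $N$. Similarly,
$$E\int r\,e_z\{u(r)\}\,D\Psi_c(dr)=E\{\Psi_Ne_z(N)+2\Psi_V\psi(z-N)\}=a_c(z),$$
$$E\int r\,e_z\{u(r)-u(1)\}\,D\Psi_c(dr)=E\{2\Psi_V\psi(z)\}=\tilde a_c(z).$$
So blocks $(1,2)$ and $(2,1)$ together contribute $\langle a_{c_1},a_{c_2}\rangle$. Blocks $(0,j)$ and $(j,0)$ together contribute $\langle\tilde a_{c_0},a_{c_j}\rangle$.

Each contribution is multiplied by the Gaussian means of the remaining factors. A factor that represents $U$ has mean $O(1/n)$, by (10). This gives (c) and (d). Finally, take $\eta=\eta_0/2$ and $\delta$ sufficiently small. ◇

### 5.4 Proof of Proposition 2.2

We use the classical formula $\ell(\lambda)=Ee^{-\lambda^2V/2}=(\lambda/\sinh\lambda)^{1/2}$. Under the law with density $e^{-\lambda^2V/2}/\ell(\lambda)$, the process $\sqrt{2\lambda}\,b$ is centred Gaussian with covariance
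$$K(r,s)=2\sinh(\lambda r)\sinh\{\lambda(1-s)\}/\sinh\lambda,\qquad r\le s.$$
This is a stationary Ornstein–Uhlenbeck process with covariance $e^{-\lambda|r-s|}$, conditioned to vanish at $0$ and $1$.

(i) It follows that the joint density $p_r(v,\beta)$ of $(V,b(r))$ has Laplace transform in $v$, at $\lambda^2/2$, equal to
$$\ell(\lambda)(\Theta/2\pi)^{1/2}e^{-\Theta\beta^2/2},\qquad\Theta=\lambda\coth(\lambda r)+\lambda\coth\{\lambda(1-r)\}.$$
The series $z\coth z=1+2\sum_kz^2/(z^2+k^2\pi^2)$ has real part at least one for $|\arg z|\le\pi/4$. Also $z\coth z\sim z$ at infinity. By compactness, $\operatorname{Re}(z\coth z)\ge(1+|z|)/C$ on a slightly larger sector.

We can therefore invert the transform along two rays in the left half-plane. This extends $p_r(\cdot,\beta)$ holomorphically to a sector around $(0,\infty)$, with
$$|p_r(v,\beta)|\le C\{r(1-r)\}^{-1/2}\exp[-\beta^2/\{Cr(1-r)\}].$$
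The terms of $\kappa_1$ and $a_c$ that are not smooth in $c$ path by path are built from integrals over $r$ of
$$c^iE\{\phi(q)\nu^{-i}h_r(q,b(r))\}=2c^{2i-2}\iint\phi(q)q^{1-i}h_r(q,\beta)\,p_r(q^2/c^2,\beta)\,dq\,d\beta,$$
where $i\in\{0,1\}$. The function $h_r$ is scalar or $L^2$-valued, with polynomial growth uniformly in $r$. These terms are thus analytic. All other terms involve $c$ only through $\phi(c\nu)$ and polynomials, and $\Pi'(c)=2E\nu\phi(c\nu)>0$.

(ii) Since $\psi\ge0$ and $\int\psi=V$,
$$\int z^2a_c(z)\,dz\ge E\,\phi(q)(2q^3-\tfrac23q^3)>0.$$

(iii) As $c\to0$, we have $\kappa_1(c)\to-\phi(0)$, $\Pi(c)\sim2\phi(0)cE\nu$ and $\|\partial_c\tilde a_c\|=O(1)$. Jensen's inequality gives $\|a_c\|^2\le2\phi(0)^2cE\nu+O(c^{3/2})$. Hence
$$\int_0^c\kappa^*d\Pi=\int_0^c\kappa_1d\Pi+\tfrac12\|a_c\|^2+O(c^{3/2})\le\{-\phi(0)/2+o(1)\}\Pi(c),$$
and $\phi(0)/2=(8\pi)^{-1/2}$.

(iv) Craig's (1991) formula states that
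$$1-G_c(v)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{c^2v}{2\sin^2\omega}\Big)d\omega.$$
It therefore suffices to show that $E\{e^{-\lambda^2V/2}(\lambda^4I_2/4-\lambda^2I_1/2)\}>0$ for $\lambda\ge6.7$.

For $r<s$, put $x=r/s$, $K=K(r,s)$, $P_r=K(r,r)$ and $d^2=P_r+x^2P_s-2xK$. Let $h(r)=\sinh(\lambda r)/\sinh\lambda$, so that $\int_0^1sK(r,s)\,ds=2\{r-h(r)\}/\lambda$. For centred jointly Gaussian variables with $\operatorname{var}Z=d^2$,
$$E(|Z|Z_1Z_2)=(2/\pi)^{1/2}\{d\operatorname{cov}(Z_1,Z_2)+\operatorname{cov}(Z,Z_1)\operatorname{cov}(Z,Z_2)/d\}.$$
The required expectation is thus $\ell(\lambda)\lambda^{5/2}(L_1-L_2+L_3)/(4\sqrt\pi)$, where
$$L_1=\iint_{r<s}\frac{x(P_rP_s-K^2)}d,\qquad L_2=2\iint_{r<s}Kd,\qquad L_3=\frac2\lambda\int_0^1\sqrt{P_r}\,\{r-2h(r)\}\,dr.$$

We first bound $d$. Let $y=K/P_s=\sinh(\lambda r)/\sinh(\lambda s)\le x$, and let $\varrho=e^{-\lambda(s-r)}$. Then $d^2=P_r-K^2/P_s+P_s(x-y)^2$ and $0\le x-y\le x(1-y)$. So
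$$d^2\le(1-x^2)(P_r-K^2/P_s)+x^2(P_r+P_s-2K)\le P_r+P_s-2K.$$
Conditioning reduces Gaussian variances, so $P_r-K^2/P_s\le1-\varrho^2$ and $P_r+P_s-2K\le2(1-\varrho)$. Hence also $d^2\le(1+x^2)(1-\varrho^2)$.

With $T=\tanh(\lambda/2)$, the bound $2d\le1+P_r+P_s-2K$ and direct integration give
$$L_2\le\frac{1+\coth\lambda}\lambda-\frac{2T+8T^2/3}{\lambda^2}-\frac1{\sinh^2\lambda}\le\frac2\lambda-\frac{4.64}{\lambda^2}.$$

Let $g_r=1-e^{-2\lambda r}$. We have $P_r=P_{1-r}$, $h(r)\le e^{-\lambda(1-r)}$ and $\sqrt{g_r}+\sqrt{g_{1-r}}-1\le\sqrt{P_r}\le\sqrt{g_{1-r}}$. Also $\int_0^\infty(1-\sqrt{g_r})\,dr=(1-\log2)/\lambda$. Therefore
$$L_3\ge\frac1\lambda-\frac{2(1-\log2)+\pi}{\lambda^2},\qquad L_2-L_3\le\frac1\lambda-\frac{0.88}{\lambda^2}<0.130.$$

Finally, $P_rP_s-K^2=g_rg_{1-s}g_{s-r}/g_1$, so
$$L_1\ge\iint_{r<s}\frac x{\sqrt{1+x^2}}\,g_r\,g_{1-s}\sqrt{g_{s-r}}.$$
The right side increases with $\lambda$, so we take $\lambda=6.7$. Using $g_r\sqrt{g_{s-r}}\ge g_r+\sqrt{g_{s-r}}-1$, the integral over $r$ is at least $g_{1-s}\beta(s)$, where
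$$\beta(s)=(\sqrt2-1)s-\frac1{4\lambda^2s}-\frac{1-\log2}{\sqrt2\,\lambda}.$$
Since $\beta$ is increasing,
$$L_1\ge\int_{1/6}^1\beta(s)\,ds-\frac{\beta(1)}{2\lambda}>0.1643-0.0281>0.130.$$
This completes the proof. ◇
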